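# Almost-Sure Regret with Bounded-Variance Payoff Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player repeatedly selects one of $N$ experts whose payoffs in $[-1,1]$ are set by an adversary. It observes its own payoff, together with bounded estimates of the other payoffs that, given its selection, are unbiased and have variance at most $\sigma^2$. We ask how small $\limsup_n R_n/\sqrt{2n\ln\ln n}$ can be kept with probability one, where $R_n$ is the regret. For even $N\ge4$ we show that the minimax value is exactly
$$\sqrt{1+\frac{(N-1)(N-2)\sigma^2}{(N-1)\sigma^2+N(N-2)}}.$$
For two experts the value is $1$. For odd $N$ it is at most this expression and at least the value for $N-1$ experts. Without estimates, that is, in the adversarial bandit problem, the value is $\sqrt{N-1}$ for every $N$. The upper bounds use an exponentially weighted forecaster with new payoff estimates and a variance dependent bias.

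## 1 Introduction

A player is Hannan consistent if its regret per round is asymptotically nonpositive with probability one. The speed of this convergence describes the whole of a single run, including its least lucky moments.

Kocsis and Szepesvári [11] studied Exp3G, the exponentially weighted average forecaster fed with arbitrary unbiased payoff estimates of predictable variance at most $\sigma^2$. They bounded its regret in terms of $\sigma$, in expectation and with high probability, and proposed estimates that lower the variance. They also remarked that Hannan consistency follows, at rate $O(n^{-1/2})$. In this paper we ask for the best almost-sure guarantee that any algorithm can obtain from such estimates.

An iterated logarithm is unavoidable even with full information, so the rate $O(n^{-1/2})$ cannot hold almost surely. This is elementary, and our subject is the constant in front of $\sqrt{2n\ln\ln n}$. For estimates that are unbiased given the selected expert, we determine it for every $\sigma$ when $N$ is even. We also determine it for every $N$ in the bandit problem. Under the weaker unbiasedness assumption of [11], we show that $\sqrt{1+\sigma^2}$ is the best constant that does not depend on $N$.

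The closest results known to us leave constant factors open. For bandits, high-probability upper bounds are due to Auer et al. [3] and Neu [12], and lower bounds to Gerchinovitz and Lattimore [8]. Kocák et al. [10] bound the expected regret under noisy side observations. Harvey et al. [9] found an exact anytime constant for two experts, but with full information and with the player's randomization averaged out.

The main difficulty is that the variance has to be small for every expert and at every horizon. We use two devices for this. First, we project the estimates so that their average equals the payoff actually received. This resembles calibration in survey sampling [6], but a second forecaster chooses the norm of the projection, in the manner of Blackwell approachability [4, 1]. Second, we bias the estimates upwards, as in [3, 2]. A bias with a decreasing coefficient usually costs a constant factor. We show that a bias following the square root of each expert's accumulated variance bound avoids this loss.

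Section 2 introduces the game and the algorithm. Section 3 states the results and analyses the bias. The payoff estimates are constructed in Section 4 and the matching adversaries in Section 5. Section 6 concludes.

## 2 Almost-Sure Regret

In round $t$ the adversary chooses a payoff vector $g_t\in[-1,1]^N$ and a rule for generating estimates. The player draws an expert $I_t$ from a distribution $p_t$ determined by its past observations. It receives and observes $y_t=g_{I_t,t}$, and it also observes a vector $g'_t$ of estimates. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments given the past and the adversary's current move. We assume that
$$\mathbb E_t[g'_{i,t}\mid I_t]=g_{i,t},\qquad \mathrm{Var}_t[g'_{i,t}\mid I_t]\le\sigma^2,\qquad |g'_{i,t}|\le B. \tag{1}$$
The player knows $\sigma$. The finite constant $B$ may depend on the adversary and need not be known. The value $\sigma=\infty$ denotes the bandit problem, in which no estimates are supplied. The adversary may adapt to the player's past choices, and is called oblivious if it does not.

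The regret is
$$R_n=\max_i\sum_{t=1}^n(g_{i,t}-y_t),$$
and we study
$$\Lambda=\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\ln\ln n}}.$$

### 2.1 The Algorithm

Figure 1 shows Exp3G with a decreasing learning rate and a bias. The estimates $h_t$, the exploration rates $\gamma_t$ and the function $\psi$ are specified in Section 4. The number $\psi(p)$ is the variance charged to an expert that is selected with probability $p$. We write $\ell_t=\sqrt{2\ln\ln(t+15)}$.

> **Parameters:** $0<\varepsilon<1$, rates $\gamma_t$, a positive function $\psi$.
>
> **Initialization:** $W_{i,0}=0$ for all $i$.
>
> In round $t=1,2,\dots$
>
> 1. Let $r_{i,t}\propto\exp\big(t^{-1/2}\sum_{s<t}v_{i,s}\big)$ and draw $I_t$ from $p_{i,t}=(1-\gamma_t)r_{i,t}+\gamma_t/N$.
> 2. From the observations compute estimates $h_{i,t}$.
> 3. Set $W_{i,t}=W_{i,t-1}+\psi(p_{i,t})$.
> 4. Set $b_{i,t}=(1+\varepsilon)\ell_t\big(\sqrt{W_{i,t}}-\sqrt{W_{i,t-1}}\big)$ and $v_{i,t}=h_{i,t}+b_{i,t}$.

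**Fig. 1.** Exponential weights with a variance dependent bias.

We use the following consequence of the standard bound for decreasing learning rates [5]. If $t^{-1/2}v_{i,t}\le C$ for all $i,t$, where $C\ge0$, then for every $i$
$$\sum_{t=1}^n(v_{i,t}-r_t\cdot v_t)\le2\sqrt{n+1}\,\ln N+e^C\sum_{t=1}^nt^{-1/2}\sum_jr_{j,t}v_{j,t}^2. \tag{2}$$
For bounded $v_t$ the right side is $O(\sqrt n)$.

## 3 Variance Dependent Almost-Sure Bounds

For $N\ge3$ put
$$\beta=\frac{(N-1)\sigma^2}{(N-1)\sigma^2+N(N-2)},\qquad c(N,\sigma)=\sqrt{1+(N-2)\beta}, \tag{3}$$
with $\beta=1$ if $\sigma=\infty$. Put $c(2,\sigma)=1$.

**Theorem 1** *Let $N\ge2$, $0\le\sigma\le\infty$ and $\varepsilon>0$.*

*(a) Some player achieves $\Lambda\le c(N,\sigma)+\varepsilon$ almost surely against every adversary.*

*(b) If $N$ is even or $\sigma\in\{0,\infty\}$, there is a randomized oblivious adversary against which every player has $\Lambda\ge c(N,\sigma)-\varepsilon$ almost surely. In the remaining cases the same holds with $c(N-1,\sigma)$.*

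For $N\ge3$ and $\sigma>0$ the formula can be written as
$$\frac1{c^2-1}=\frac N{(N-1)\sigma^2}+\frac1{N-2}.$$
One unit of variance comes from the player's own payoff and cannot be removed. In the remainder, the precision of the supplied estimates and the precision of bandit feedback add up.

For comparison, the usual martingale analysis of exponential weights with the raw estimates gives $\Lambda\le\sqrt{1+4\sigma^2}$. With $N=4$ and $\sigma=1$ this is about $2.24$, whereas the optimum is $\sqrt{17/11}\approx1.24$.

In [11] the estimates need only be unbiased on average over $I_t$, and the payoff received may be random. The next theorem covers this case. Its benchmark $g_{i,t}$ is then the conditional mean payoff of expert $i$, not a realized one.

**Theorem 2** *Let $\sigma<\infty$. Assume only that $g'_t$ is bounded, $\mathbb E_tg'_t=g_t$, $\mathrm{Var}_t\,g'_{i,t}\le\sigma^2$, and that the player's payoff satisfies $|y_t|\le1$ and $\mathbb E_ty_t=p_t\cdot g_t$. For every $\varepsilon>0$ there is a player, which does not know $\sigma$, that achieves $\Lambda\le(1+\varepsilon)\sqrt{1+\sigma^2}$ almost surely. No constant smaller than $\sqrt{1+\sigma^2}$ is achievable for all $N$.*

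The last claim follows from Theorem 1(b), because $c(N,\sigma)^2\to1+\sigma^2$ as $N\to\infty$. The upper bounds rest on three lemmas. The first is the familiar upper half of the martingale law of the iterated logarithm.

**Lemma 3** *Let $S_n$ be a martingale whose increments are at most $C$, and let $V_n$ be the sum of their conditional variances. Let $w_n\to\infty$ be a possibly random sequence with $V_n\le w_n$ for large $n$. Then $\limsup_nS_n/\sqrt{2w_n\ln\ln w_n}\le1$ almost surely.*

*Proof.* Freedman's inequality [7] states that
$$\mathbb P(\exists n:S_n\ge a,\ V_n\le b)\le\exp\big(-a^2/(2b+2Ca)\big).$$
Fix $\theta>1$ and take $b=\theta^k$ and $a=\theta\sqrt{2\theta^k\ln k}$. The bounds are summable in $k$. By the Borel–Cantelli lemma, applied with $\theta^{k-1}<w_n\le\theta^k$, the upper limit is at most $\theta^{3/2}$. Let $\theta\downarrow1$. ∎

The second lemma reduces the regret to the cost of the bias, which is measured by
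$$J_n=\sum_{t=1}^n\sum_ip_{i,t}\big(\sqrt{W_{i,t}}-\sqrt{W_{i,t-1}}\big).$$

**Lemma 4** *Suppose that $\mathbb E_th_t=g_t$ and that, for a constant $C$, we have $h_{i,t}\ge-C$ and $1/C\le\psi(p_{i,t})\le C\sqrt t$. Suppose also that almost surely, for every $i$,*

*(i) $\sum_{t\le n}\mathrm{Var}_t\,h_{i,t}\le(1+\varepsilon)W_{i,n}$ for large $n$;*

*(ii) $\sum_{t\le n}(v_{i,t}-p_t\cdot v_t)\le O(\sqrt n)$.*

*Then almost surely*
$$R_n\le(1+\varepsilon)\ell_nJ_n+\sum_{t\le n}(p_t\cdot h_t-y_t)+O(\sqrt n).$$

*Proof.* We have
$$g_{i,t}-y_t=(g_{i,t}-h_{i,t}-b_{i,t})+(v_{i,t}-p_t\cdot v_t)+p_t\cdot b_t+(p_t\cdot h_t-y_t).$$
Since $n/C\le W_{i,n}\le Cn^{3/2}$, Lemma 3 and (i) give
$$\sum_{t\le n}(g_{i,t}-h_{i,t})\le(1+o(1))\,\ell_n\sqrt{(1+\varepsilon)W_{i,n}}.$$
For $m=\lfloor\sqrt n\rfloor$ we have $\ell_m/\ell_n\to1$ and $W_{i,m}/W_{i,n}\to0$. Keeping only the rounds after $m$, we get
$$\sum_{t\le n}b_{i,t}\ge(1-o(1))(1+\varepsilon)\ell_n\sqrt{W_{i,n}}.$$
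Hence the first terms of the decomposition eventually have a nonpositive sum. The second terms are covered by (ii). The third terms sum to at most $(1+\varepsilon)\ell_nJ_n$. ∎

The third lemma says that, for the charges we need, uniform play is the most expensive. Since it holds at every $n$, the player does not have to know the horizon.

**Lemma 5** *Let $\varphi(p)=A/(a+p)-k$ with $A>0$, $a\ge0$ and $\varphi(1)>0$. Assume that either $k\ge0$ and $a\le3$, or $k\le0$ and $a\ge1/3$. If $\psi=\varphi$, then for every sequence of positive probability vectors $p_t$ and every $n$,*
$$J_n\le\sqrt{n\,\varphi(1/N)}.$$

*Proof.* Extend $p_i(t)$ to real time by making it constant on each interval $(t-1,t]$. Put $x_i=a+p_i$ and $f(x)=A/x-k$, and let
$$W_i(t)=\int_0^tf(x_i(s))\,ds,\qquad X_i(t)=\frac1t\int_0^tx_i(s)\,ds.$$
By convexity $W_i(t)\ge tf(X_i(t))$. Also $A-kx_i=x_if(x_i)>0$. Therefore
$$\int_0^np_i\,d\sqrt{W_i}=\int_0^n\frac{A-kx_i}{2\sqrt{W_i}}\,dt-a\sqrt{W_i(n)}\le\int_0^n\frac{A-kx_i}{2\sqrt{tf(X_i)}}\,dt-a\sqrt{nf(X_i(n))}.$$
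Let $F$ be a primitive of $f^{-1/2}$. Substituting $x_i=X_i+tX_i'$ and integrating by parts turns the right side into
$$\int_0^n\frac{U(X_i(t))}{2\sqrt t}\,dt+\sqrt n\,V(X_i(n)),$$
where $U=x\sqrt f+kF/2$ and $V=-a\sqrt f-kF/2$. Differentiation gives
$$U''=-\frac A{4x^2\sqrt f},\qquad V''=-\frac{A\,\big(kx(x-4a)+3aA\big)}{4x^4f^{3/2}}.$$
If $k\ge0$, then $A>k(a+1)$ implies $kx(x-4a)+3aA\ge ka(3-a)\ge0$. If $k\le0$, the same expression is nonnegative because $x\le a+1\le4a$. So $U$ and $V$ are concave on $(a,a+1]$.

At every time the $X_i$ have average $x^*=a+1/N$. Summing over $i$ and applying Jensen's inequality,
$$J_n\le N\sqrt n\,\big(U(x^*)+V(x^*)\big)=\sqrt{nf(x^*)}.\qquad∎$$

## 4 Payoff Estimation Methods

We now construct the estimates and prove the upper bounds. The index $t$ is omitted where possible.

**Projection onto the Observed Payoff.** Let $\tilde g$ be a bounded unbiased estimate of $g$. Suppose that a nonnegative function $e$ and a positive nonincreasing function $\varphi$ on $[0,1]$ satisfy, in every round,
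$$\mathrm{Var}_t\,\tilde g_i+e(p_i)\le\varphi(p_i),\qquad \mathbb E_t\big[y^2-(p\cdot\tilde g)^2\big]\le\Big(\sum_ip_i\sqrt{e(p_i)}\Big)^2. \tag{4}$$
For a positive probability vector $q$ chosen before the round, define
$$\kappa=\Big(\sum_i\frac{p_i^2}{q_i}\Big)^{-1},\qquad h_i=\tilde g_i+\frac{\kappa p_i}{q_i}\,(y-p\cdot\tilde g). \tag{5}$$
This is the projection of $\tilde g$ onto the hyperplane $p\cdot h=y$ in the norm weighted by $q$.

The weights come from a second forecaster. It observes $d_i=h_i^2-\tilde g_i^2-e(p_i)$ and sets
$$r'_{i,t}\propto\exp\Big(t^{-1/2}\sum_{s<t}d_{i,s}\Big),\qquad q_{i,t}=(1-\theta)r'_{i,t}+\frac\theta N,\qquad\text{where }\frac\theta{1-\theta}=\frac{\varepsilon\,\varphi(1)}{2\varphi(0)}.$$
Thus experts whose variance has been inflated by past projections are moved less in the future.

**Lemma 6** *Under (4), the estimates (5) are bounded and unbiased and satisfy $p\cdot h=y$. They also satisfy condition (i) of Lemma 4 with $\psi=\varphi$.*

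*Proof.* Boundedness follows from $\kappa\le1$ and $q_i\ge\theta/N$. Unbiasedness follows from $\mathbb E_t[y-p\cdot\tilde g]=0$, and $p\cdot h=y$ from the choice of $\kappa$. Expanding the squares gives
$$\sum_iq_i(h_i^2-\tilde g_i^2)=\kappa\big(y^2-(p\cdot\tilde g)^2\big).$$
By the Cauchy–Schwarz inequality, $\kappa\big(\sum_ip_i\sqrt{e(p_i)}\big)^2\le\sum_iq_ie(p_i)$. So (4) yields $q\cdot\mathbb E_td\le0$.

Since $h_i$ and $\tilde g_i$ have the same mean,
$$0\le\mathrm{Var}_t\,h_i=\mathrm{Var}_t\,\tilde g_i+e(p_i)+\mathbb E_td_i\le\varphi(p_i)+\mathbb E_td_i. \tag{6}$$
In particular $\mathbb E_td_i\ge-\varphi(0)$, and hence
$$r'\cdot\mathbb E_td\le\frac{\theta\,\varphi(0)}{1-\theta}=\frac{\varepsilon\,\varphi(1)}2.$$
The vectors $d_t$ are bounded. Inequality (2) for the second forecaster and the strong law for martingales now give, almost surely,
$$\sum_{t\le n}\mathbb E_td_{i,t}\le\varepsilon\varphi(1)n/2+o(n).$$
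Sum (6) over $t$ and use $W_{i,n}\ge n\varphi(1)$. ∎

Run the algorithm with these estimates, $\psi=\varphi$ and $\gamma_t=0$. Then $v_t$ is bounded, so (2) gives condition (ii). By Lemma 4,
$$R_n\le(1+\varepsilon)\ell_nJ_n+O(\sqrt n)\quad\text{almost surely}. \tag{7}$$

*Proof of Theorem 2.* Take $\tilde g=g'$, $e\equiv1$ and $\varphi\equiv1+\sigma^2$. Then (4) holds and $J_n=\sqrt{(1+\sigma^2)n}$, so (7) applies. The bias is the same for all experts and cancels from $p_t$, and $\theta$ does not depend on $\sigma$. ∎

This also proves Theorem 1(a) for $\sigma=0$.

**Mixing with the Bandit Estimate.** Let $N\ge3$ and $0<\sigma<\infty$, and write $c=c(N,\sigma)$, $M=N-1$ and $\alpha=1-\beta$. From (3),
$$c^2=\alpha+\beta M,\qquad \alpha\sigma^2=\beta N(1-1/M). \tag{8}$$
Replace $g'_I$ by $y$. This preserves (1), with $B$ increased to $1$ if necessary. Put $z(p)=1/(\alpha+\beta Np)$ and $w(p)=z(p)-1$, and define
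$$\tilde g_i=z(p_i)\big(\alpha g'_i+\beta Ny\,\mathbb I(I=i)\big). \tag{9}$$
This estimate is bounded. It is the convex combination of $g'_i$ and the bandit estimate $y\,\mathbb I(I=i)/p_i$ in which the latter has weight
$$\beta_i=1-\alpha z(p_i)=\beta-\alpha w(p_i).$$
In particular it is unbiased.

**Lemma 7** *The estimates (9) satisfy (4) with*
$$\varphi=c^2+\Big(1+\beta M-\frac\alpha M\Big)w,\qquad e=1-\beta^2+2\alpha\beta w+\alpha\Big(\beta+\frac1M\Big)w^2.$$

*Proof.* The error $g'_i-g_i$ has mean zero given $I$ and vanishes when $I=i$. Hence, with $z=z(p_i)$,
$$\mathrm{Var}_t\,\tilde g_i\le(1-p_i)z^2(\alpha^2\sigma^2+\beta^2N^2p_i)=\big((1+\beta M)z-1\big)\Big(1-\frac{\alpha z}M\Big).$$
The equality uses (8) and $\beta Np_iz=1-\alpha z$. Substituting $z=1+w$ shows that the right side is $\varphi(p_i)-e(p_i)$, which proves the first part of (4). Moreover
$$e=1-(\beta-\alpha w)^2+\alpha(1+1/M)w^2>0,$$
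so $\varphi$ is positive. It is decreasing because $w$ is.

For the second part write $w_i=w(p_i)$ and
$$\bar w=\sum_ip_iw_i,\quad\omega=\sum_ip_i|w_i|,\quad m=p\cdot g,\quad\zeta=1-\beta^2,\quad L=\frac{\alpha^2\beta^2}\zeta.$$
Both $y$ and $p\cdot\tilde g$ have mean $m$, and $\mathbb E_t[p\cdot\tilde g\mid I]$ equals $\beta_Ig_I$ plus a constant. Therefore
$$\mathbb E_t\big[y^2-(p\cdot\tilde g)^2\big]\le\mathrm{Var}_t\,g_I-\mathrm{Var}_t(\beta_Ig_I)=\sum_ip_i(1-\beta_i^2)g_i^2-m^2+\Big(\sum_ip_i\beta_ig_i\Big)^2.$$
The first sum is at most $\sum_ip_i(1-\beta_i^2)\le\zeta+2\alpha\beta\bar w-\alpha^2\omega^2$. The last term is at most $(\beta|m|+\alpha\omega)^2$, and by the Cauchy–Schwarz inequality this is at most $m^2+\alpha^2\omega^2/\zeta$. Altogether,
$$\mathbb E_t\big[y^2-(p\cdot\tilde g)^2\big]\le\zeta+2\alpha\beta\bar w+L\omega^2.$$
On the other hand $2L=2\alpha\beta^2/(1+\beta)\le\alpha\beta$, so
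$$e\ge\big(\sqrt\zeta+\alpha\beta w/\sqrt\zeta\big)^2+Lw^2.$$
The triangle inequality in the plane gives
$$\Big(\sum_ip_i\sqrt{e(p_i)}\Big)^2\ge\big(\sqrt\zeta+\alpha\beta\bar w/\sqrt\zeta\big)^2+L\omega^2\ge\zeta+2\alpha\beta\bar w+L\omega^2.\qquad∎$$

*Proof of Theorem 1(a) for $N\ge3$ and $0<\sigma<\infty$.* The function $\varphi$ has the form required in Lemma 5, with $a=\alpha/(\beta N)$ and $k=\beta-\alpha/M$. If $k\ge0$ then $a\le M/N<3$, and if $k\le0$ then $a\ge M/N>1/3$. Since $\varphi(1/N)=c^2$, we get $J_n\le c\sqrt n$. Now (7) gives $\Lambda\le(1+\varepsilon)c$, and $\varepsilon$ is arbitrary. ∎

**Bandit Feedback Alone.** It remains to treat $\sigma=\infty$. This also covers $N=2$ for every $\sigma$, since the player can ignore the supplied estimates and $c(2,\infty)=1$. No projection is needed, but the estimates of rarely selected experts must be kept bounded below.

Let $\gamma_t=t^{-1/2}/2$, $\rho_i=\mathbb I(p_i<\varepsilon)$ and $\varphi(p)=(1+\varepsilon)/p-1$. Set
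$$h_i=-\rho_i+\frac{(y+\rho_i)\,\mathbb I(I=i)}{p_i},\qquad\psi(p)=\varphi(p)+\frac{3\,\mathbb I(p<\varepsilon)}p.$$

*Proof of Theorem 1(a) for $\sigma=\infty$.* The estimates are unbiased, $h_i\ge-1/\varepsilon$, and
$$\mathrm{Var}_t\,h_i=(g_i+\rho_i)^2(1/p_i-1)\le\psi(p_i).$$
Further, $\varepsilon\le\psi(p_i)\le5/p_i\le10N\sqrt t$. So only condition (ii) of Lemma 4 needs checking.

Since $W_{i,t}\ge\varepsilon t$, we have $p_ib_i=O(\ell_t/\sqrt t)$ and $b_i=O(\ell_t)$. Thus $t^{-1/2}v_i$ is bounded above, and
$$\sum_ir_iv_i^2\le2\sum_ip_iv_i^2=O(1/p_I).$$
The variables $t^{-1/2}/p_{I_t,t}$ lie in $[0,2N]$ and have conditional means $Nt^{-1/2}$. Their conditional variances therefore sum to $O(\sqrt n)$, and by Lemma 3 the variables themselves almost surely sum to $O(\sqrt n)$. So the right side of (2) is $O(\sqrt n)$. Finally, $p\cdot v$ is bounded above and each $v_i$ is bounded below, whence
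$$r\cdot v-p\cdot v=\frac{\gamma_t}{1-\gamma_t}\Big(p\cdot v-\frac1N\sum_iv_i\Big)\le O(\gamma_t).$$
This proves (ii).

In the continuous notation of Lemma 5,
$$J_n=\sum_i\int_0^n\frac{p_i\varphi(p_i)+3\rho_i}{2\sqrt{W_i}}\,dt.$$
Here $W_i(t)$ is at least $\int_0^t\varphi(p_i)$ and at least $(3/\varepsilon)\int_0^t\rho_i$. For the first term of the numerator use the first bound and Lemma 5 with $a=0$, $k=1$. For the second term use the second bound. This gives
$$J_n\le\sqrt{(N-1+\varepsilon N)n}+N\sqrt{3\varepsilon n}.$$
The differences $p\cdot h-y=\rho_I-p\cdot\rho$ are bounded martingale increments with variance at most $N\varepsilon$. Lemmas 3 and 4 now give
$$\Lambda\le(1+\varepsilon)\big(\sqrt{N-1+\varepsilon N}+N\sqrt{3\varepsilon}\big)+\sqrt{N\varepsilon},$$
which tends to $\sqrt{N-1}$ as $\varepsilon\to0$. ∎

## 5 Worst-Case Adversaries

For each expert $i$ we build an environment $P_i$ and a slightly unlucky version $Q_i$ of it. The unlucky versions all look the same to the player. We keep the notation $M=N-1$.

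### 5.1 A Change of Measure

An *outcome* of a round consists of the payoff vector and the player's observation. A superscript $j$ indicates that expert $j$ was selected.

**Lemma 8** *Let $c\ge1$. Suppose that there are finitely supported distributions $\mu^j$ of outcomes and, for all small $\lambda\ge0$, distributions $P_i^j,Q_i^j$ on the same supports, such that:*

1. *For each $i$, the family $(P_i^j)_j$ describes a legal randomized move of the adversary. Its payoffs have means $O(\lambda)$, and $P_i^j/\mu^j=1+O(\lambda)$.*
2. *The law of the observation under $Q_i^j$ does not depend on $i$.*
3. *For $j\ne i$, the mean of $g_i-g_j$ under $Q_i^j$ is $\lambda c^2N/M$.*
4. *$Q_i^j/P_i^j=1+\lambda Z_i^j+O(\lambda^2)$, where the second moment of $Z_i^j$ under $\mu^j$ is $c^4$ for $j=i$ and $c^2(N-c^2)/M$ for $j\ne i$.*

*Then for every $\varepsilon>0$ some oblivious adversary forces $\Lambda\ge c-\varepsilon$ almost surely on every player.*

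*Proof.* Fix $0<\varepsilon<1$ and consider a block of $m$ rounds, where $\lambda\to0$ and $m\lambda^2\to\infty$. Condition on everything before the block. Let $P_i$ and $Q_i$ be the laws of the block when its outcomes are drawn from $P_i^{I_t}$ and $Q_i^{I_t}$, respectively.

Let $f_i$ be the fraction of rounds in which expert $i$ is selected. By property 2, the law of $(f_1,\dots,f_N)$ is the same under all the $Q_i$. Hence $Q_i(f_i\le1/N)\ge1/N$ for some $i$. Fix this $i$.

Let $D$ be the regret against $i$ within the block, and let $H=\ln(dQ_i/dP_i)$. On the event $f_i\le1/N$, the conditional means under $Q_i$ of the increments of $D$ sum to
$$m(1-f_i)\lambda c^2N/M\ge m\lambda c^2.$$
Those of $H$ sum to
$$\frac{m\lambda^2}2\Big(f_ic^4+(1-f_i)\frac{c^2(N-c^2)}M+O(\lambda)\Big)\le\frac{m\lambda^2}2\big(c^2+O(\lambda)\big).$$
Indeed, the main term in the bracket is nondecreasing in $f_i$ and equals $c^2$ at $f_i=1/N$.

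The martingale parts of $D$ and $H$ have variances $O(m)$ and $O(m\lambda^2)$. By Chebyshev's inequality, for large blocks the event
$$D\ge(1-\varepsilon)m\lambda c^2,\qquad H\le(1+\varepsilon)m\lambda^2c^2/2$$
has $Q_i$-probability at least $1/(2N)$, uniformly over players and histories. Consequently
$$P_i\big(D\ge(1-\varepsilon)m\lambda c^2\big)\ge\frac1{2N}\exp\big(-(1+\varepsilon)m\lambda^2c^2/2\big). \tag{10}$$

Now let block $k$ end at time $n_k=k!$, and let $m_k$ be its length. Choose $\lambda_k$ so that $(1+\varepsilon)m_k\lambda_k^2c^2/2=\ln k$. In the finitely many blocks where this value is too large, use $\lambda_k=0$. For each block the adversary draws $i_k$ uniformly and independently, and plays $P_{i_k}$.

By (10), for large $k$ and given the past, the regret against $i_k$ within block $k$ is at least
$$(1-\varepsilon)\,c\,\sqrt{2m_k\ln k/(1+\varepsilon)}$$
with probability at least $1/(2N^2k)$. By the conditional Borel–Cantelli lemma, this almost surely happens infinitely often.

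It remains to control the earlier blocks. Against any expert, their conditional mean regrets sum in absolute value to
$$O\Big(\sum_{l<k}m_l\lambda_l\Big)=O\big(\sqrt{n_{k-1}\ln k}\big).$$
By Lemma 3 the martingale part is almost surely of at most the same order. Finally $n_{k-1}/n_k\to0$ and $\ln\ln n_k/\ln k\to1$. Thus $\Lambda\ge(1-\varepsilon)c/\sqrt{1+\varepsilon}$, and $\varepsilon$ is arbitrary. ∎

### 5.2 Proof of Theorem 1(b)

**The cases $\sigma=0$ and $N=2$.** Give expert 1 an independent random sign in each round, and give all other experts the opposite sign. Any estimates supplied are exact. Then the $y_t$ are independent random signs and $R_n\ge-\sum_{t\le n}y_t$. The classical law of the iterated logarithm gives $\Lambda\ge1$.

**The case $\sigma=\infty$.** Let $\mu^j$ be uniform on $g\in\{-1,1\}^N$, with observation $g_j$. Let $P_i^j$ have density $1+\lambda Mg_i$, and let $Q_i^j$ have density $1+\lambda Ng_i\,\mathbb I(i\ne j)$. Under every $Q_i^j$ the observation is a fair sign. For $j\ne i$ the mean of $g_i-g_j$ is $\lambda N$ and $Z_i^j=g_i$, while $Z_i^i=-Mg_i$. So Lemma 8 applies with $c^2=M$.

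**Even $N\ge4$ and $0<\sigma<\infty$.** Let $\mu$ be the uniform distribution on the vectors $g\in\{-1,1\}^N$ with zero sum. Fix the selected expert $j$ and put $y=g_j$. Define
$$u_j=0,\qquad u_i=g_i+y/M\quad(i\ne j).$$
Given $y$, the coordinates $u_i$ with $i\ne j$ are exchangeable and sum to zero. Their second moment is $s=1-1/M^2$.

We first describe unperturbed estimates. Choose $0<\tau<\sigma$ and a small $\theta>0$. Let $\xi$ be independent noise with $\xi_j=0$, whose other coordinates are a uniformly random permutation of a fixed vector with zero sum and mean square $\tau^2$. Let $\tilde u$ equal $u$ with probability $1-\theta$, and otherwise be an independent copy of $u$ given $y$. Put
$$x=\frac{\tilde u+\xi}{1-\theta},\qquad g'_j=y,\qquad g'_i=x_i-y/M\quad(i\ne j).$$
Then $\mathbb E[x\mid g]=u$, so the estimates are unbiased. As $\theta\to0$, the variances given $g$ of the estimates with $i\ne j$ tend to $\tau^2$. We can therefore make them all strictly smaller than $\sigma^2$, while their average $\tilde\sigma^2=\mathbb E(x_i-u_i)^2$ is as close to $\sigma^2$ as we wish.

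Define $\alpha,\beta,c$ using $\tilde\sigma$ in place of $\sigma$. By continuity it suffices to verify the conditions of Lemma 8 with this $c$. Equation (8) becomes
$$\alpha\tilde\sigma^2=\beta Ms,\qquad 1+\tilde\sigma^2/s=c^2/\alpha. \tag{11}$$

Let $K(x\mid g)$ and $\nu(x\mid y)$ be the conditional laws of $x$. They have the same support, since $K\ge\theta\nu$. Let $\mu^j(g,x)=\mu(g)K(x\mid g)$, and write $\mathbb E$ for expectation under this law. Put
$$T_i=c^2u_i-\alpha x_i,\qquad\bar T_i(x,y)=\mathbb E[T_i\mid x,y].$$
Both $u$ and $x$ have zero sum and are exchangeable outside coordinate $j$. By (11), $\mathbb E[xx^\top\mid y]=(c^2/\alpha)\,\mathbb E[uu^\top\mid y]$. Also $\mathbb E[ux^\top\mid y]=\mathbb E[uu^\top\mid y]$. Hence, given $y$, the variable $T_i$ has mean zero and is uncorrelated with $x$:
$$\sum_x\nu(x\mid y)\,\bar T_i(x,y)=0,\qquad\sum_x\nu(x\mid y)\,\bar T_i(x,y)\,x=0. \tag{12}$$
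Define
$$P_i^j(g,x)=\mu(g)\big(1+\lambda(c^2-1)g_i\big)\big(K(x\mid g)-\lambda\nu(x\mid y)\bar T_i\big),$$
$$Q_i^j(g,x)=\mu(g)\big(K(x\mid g)(1+\lambda T_i-\lambda y)-\lambda\nu(x\mid y)\bar T_i\big).$$
For small $\lambda$ both are positive on the support of $\mu^j$. We check the four properties.

*Property 1.* By (12), the last factor of $P_i^j$ is a probability distribution in $x$ with mean $u$. So the law of $g$ does not depend on $j$, and the estimates are unbiased given $g$ and $j$. They are bounded, and their variances remain below $\sigma^2$ for small $\lambda$. The two $O(\lambda)$ conditions are immediate.

*Property 2.* Summing $Q_i^j$ over the vectors $g$ with $g_j=y$ gives $\frac12\nu(x\mid y)(1-\lambda y)$. This has total mass one and does not depend on $i$.

*Property 3.* For $i\ne j$, by (12), the mean of $g_i-y$ under $Q_i^j$ is
$$\lambda\,\mathbb E\big[(T_i-y)(g_i-y)\big]=\lambda\Big((c^2-\alpha)s+\frac1M+1\Big)=\lambda\Big(\beta Ms+\frac NM\Big)=\frac{\lambda c^2N}M.$$

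*Property 4.* Dividing the two expressions gives $Z_i^j=T_i-y-(c^2-1)g_i$. For $i=j$ this is $-c^2y$, whose second moment is $c^4$. For $i\ne j$ it equals
$$\beta u_i-\alpha(x_i-u_i)-(\alpha+\beta/M)\,y.$$
The three terms are uncorrelated. By (11) the second moment is
$$\beta^2s+\alpha\beta Ms+\Big(\alpha+\frac\beta M\Big)^2=\Big(\alpha+\frac\beta M\Big)(\alpha+\beta M)=\frac{c^2(N-c^2)}M.$$

**Odd $N$.** Take the adversary for $N-1$ experts and duplicate one expert together with its estimate. Selecting the copy is equivalent to selecting the original. This completes the proof. ∎

Inequality (10) also limits high-probability results such as Theorem 2 of [11]. Suppose that players knowing $n$ and $\delta$ guarantee
$$R_n\le C_1\sqrt n+C_2\sqrt{n\ln(1/\delta)}+C_3\ln(1/\delta)$$
with probability $1-\delta$, where $C_2$ does not depend on $B$. Take $m=n$, $\lambda=n^{-1/3}$, and $\delta$ equal to half the right side of (10). Letting $n\to\infty$ shows that $C_2\ge\sqrt2\,c(N,\sigma)$ whenever $N$ is even or $\sigma=\infty$.

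## 6 Conclusions

We have determined the minimax constant in the law of the iterated logarithm for the regret. The result covers estimates satisfying (1) with any even number of experts, and full information and bandit feedback with any number of experts. In these cases a suitably fed exponentially weighted forecaster comes arbitrarily close to the best that any player can do.

Two questions remain open. For odd $N$ and $0<\sigma<\infty$ we only locate the constant between $c(N-1,\sigma)$ and $c(N,\sigma)$, because the adversary needs sign vectors with zero sum. We have also not shown that a single player attains the constant exactly.
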